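# Sharp Conditions for Error Bounds to Imply the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines for which gauge functions $\phi$ a generalized error bound, relative to a set of critical points of equal value, forces the Kurdyka–Łojasiewicz (KL) property. For prox-regular functions, Wu, Lee and Xie gave a sufficient condition that amounts to $\int_0 t/\phi(t)\,dt<\infty$. We prove that it is also necessary in every dimension $n\ge3$. Smoothness relaxes the condition, but only up to a point. For $n\ge3$ and gauges that have an order at zero, the exact condition is $\int_0t^2/\phi(t)\,dt<\infty$ in every class from $C^{2,1}$ to $C^\infty$. At local minimizers it is $\int_0t^3/\phi(t)\,dt<\infty$ in every class from $C^{3,1}$ to $C^\infty$. In particular, we construct a $C^\infty$ function of three variables that satisfies a quartic error bound relative to its minimizers, admits no desingularizer, and has bounded gradient trajectories that do not converge. Three variables are needed: for $C^\infty$ functions in the plane, every Hölder error bound gives a desingularizer, possibly nonconcave.

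**Keywords:** error bounds, Kurdyka–Łojasiewicz property, nonisolated minimizers, partial smoothness

**MSC Classification:** 49J52, 90C26, 26D10, 58K05

## 1 Introduction

Error bounds and the Kurdyka–Łojasiewicz (KL) property underlie much of the local convergence theory of descent methods [2, 13]. An error bound compares the slope $|\nabla f|$ with the distance to a set $S$ of critical points. The KL property compares it with the objective value. The *generalized error bound* (GEB) studied in [11, 17] is
$$\phi(\operatorname{dist}(x,S))\le\theta\,|\nabla f|(x),$$
where $\phi$ is a gauge function. Throughout, $f$ is constant on $S$ near the reference point.

Wu, Lee and Xie [17] proved that, under $C^1$ partial smoothness and nondegeneracy, both properties pass unchanged between the ambient space and the active manifold. They also showed that a GEB for a prox-regular function implies the KL property when a certain improper integral converges. For $\phi(t)=t^q$ and a positive prox-regularity constant, their test requires $q<2$ and gives the KL exponent $\max\{q/(q+1),q/2\}$. They note that this conversion might not be sharp. This leads to our questions:

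> *Is the integral test necessary? How much further can one go when the function, or its restriction to the active manifold, is smooth?*

Known results suggest that smoothness could remove the restriction on $q$. For $q=1$, the error bound gives the expected KL exponent $1/2$ [12, 16]. For convex functions, every $q$ gives the exponent $q/(q+1)$ [17]. The same relation holds at isolated minimizers of analytic or continuous semialgebraic functions [8, 15]. The classical smooth functions without the KL property offer no evidence to the contrary. They are either convex [4, 5] or flat at the relevant points [1, 14], and so satisfy no Hölder error bound (for the latter, see Lemma 3.2). The closest warning is a nonsmooth example of Josz and Ouyang [9, Ex. A.1], in which quadratic growth away from a line does not give the KL exponent $1/2$.

The restriction on $q$ nevertheless persists. Let $(r,\beta)$ be the polar coordinates of $x\in\mathbb R^2$, let $y\in\mathbb R$, and consider
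$$f(x,y)=3y^4-8a(x)y^3+6a(x)^2y^2,\qquad a(x)=\exp\Big(-\frac2{r-1}+2\sin\Big(\frac1{r-1}-\beta\Big)\Big),\tag{1.1}$$
with $a(x)=0$ for $r\le1$. This function is $C^\infty$, satisfies $f\ge y^4/3$, and is minimized exactly on the plane $S=\{y=0\}$. We will see that $\|\nabla f\|\ge c\operatorname{dist}(\cdot,S)^4$ near the unit circle of that plane, and that $f$ has no desingularizer at $(1,0,0)$. We will also see that no smaller exponent than $4$ allows such an example.

For power gauges $\phi(t)=t^q$, the answers are as follows.

| Class of functions | KL is guaranteed exactly for | Guaranteed KL exponent |
|---|---|---|
| prox-regular, $n\ge3$ | $q<2$ | $\max\{q/(q+1),\,q/2\}$, from [17] |
| any class from $C^{2,1}$ to $C^\infty$, $n\ge3$ | $q<3$ | $1/2$ if $q<2$, otherwise $q/3$ |
| any class from $C^{3,1}$ to $C^\infty$, at a local minimizer, $n\ge3$ | $q<4$ | $1/2$ if $q<3$, otherwise $q/4$ |
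| $C^\infty$, $n=2$ | all $q$ | general desingularizer |

In more detail, our contributions are the following.

- We improve the test of [17] for functions smoother than $C^{1,1}$, with an explicit concave desingularizer (Theorem 4.1). Under partial smoothness and nondegeneracy, this smoothness is needed only along the active manifold (Corollary 6.3).
- For every gauge that fails the test of [17], we construct a weakly convex counterexample in three variables. The construction also shows that our improved tests and desingularizers are optimal in the Hölder classes for which we prove them, apart from gauges so large that they force the exponent $1/2$ (Theorem 5.1).
- We show that the improvement stops at order three, or at order four for local minimizers. For gauges that have an order at zero, counterexamples exist in $C^\infty$ whenever the corresponding test fails (Theorem 5.2 and Corollary 5.3). Polynomials attain the exponents $q/3$ and $q/4$ for sequences of $q$ tending to the thresholds (Proposition 6.1).
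- For $C^\infty$ functions of two variables, we show that a GEB guarantees the KL property if and only if its gauge is not flat (Theorem 6.2).

Section 2 contains the preliminaries, and Section 3 develops our tools. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 treats polynomials, the plane and active manifolds, and Section 7 concludes. Two routine proofs are deferred to the appendix.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{crit}f$ for the set of points at which $0$ is a limiting subgradient. The slope of $f$ at a point $x$ of its domain is
$$|\nabla f|(x)=\limsup_{x'\to x}\frac{\max\{f(x)-f(x'),0\}}{\|x-x'\|}.$$
It equals $\|\nabla f(x)\|$ when $f$ is differentiable. The letters $c,C$ denote positive constants that may change from line to line. Asymptotic statements about gauges refer to $t\downarrow0$.

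For real $k\ge1$, let $\mathcal H^k$ be the local Hölder class $C^{j,k-j}$ with $j=\lceil k\rceil-1$, and let $\mathcal H^\infty=C^\infty$. Thus $\mathcal H^2=C^{1,1}$, $\mathcal H^3=C^{2,1}$ and $\mathcal H^4=C^{3,1}$. For a map in $\mathcal H^k$, the Taylor polynomial of degree $j$ has error $O(d^k)$ at distance $d$, locally uniformly in the base point.

### 2.1 Error Bounds and the KL Property

A *gauge* is a continuous, strictly increasing bijection $\phi$ of $[0,\infty)$. We use the setting of [17], normalized by $f(\bar x)=0$.

**Assumption 1.** The function $f$ is closed, $\bar x\in S\subseteq\operatorname{crit}f$, and $f=0$ on $S$ near $\bar x$. There are $\theta,\nu>0$ such that
$$\phi(\operatorname{dist}(x,S))\le\theta|\nabla f|(x)\quad\text{for all $x$ near $\bar x$ with $f(x)\le\nu$.}$$

**Definition 2.1.** A *desingularizer* is a continuous function $\psi$ on some interval $[0,s_0)$ such that $\psi(0)=0$ and $\psi$ is $C^1$ with $\psi'>0$ on $(0,s_0)$. The function $f$ has the *KL property* at $\bar x$ with desingularizer $\psi$ if there are $\epsilon,\delta>0$ such that
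$$\psi'(f(x))\,|\nabla f|(x)\ge\delta\quad\text{whenever }\|x-\bar x\|<\epsilon\text{ and }0<f(x)<\epsilon.$$
It has *KL exponent* $\alpha\in[0,1)$ if one can take $\psi(s)=s^{1-\alpha}$.

As in [17], $\psi$ need not be concave. Our counterexamples therefore exclude concave desingularizers as well.

For $m\ge2$, define $J_m(t)=\int_0^t\tau^{m-1}/\phi(\tau)\,d\tau$ and consider the test
$$J_m(1)<\infty.\tag{$\mathrm T_m$}$$

Suppose that Assumption 1 holds and $f$ is prox-regular at $\bar x$ for $0$ with constant $L>0$. By [17, Prop. 5.4(a)], $f$ has the KL property at $\bar x$ provided that
$$\int_0\frac{ds}{\Phi^{-1}(s)}<\infty,\qquad\text{where }\Phi(\gamma)=\gamma\,\phi^{-1}(\theta\gamma)+\frac L2\phi^{-1}(\theta\gamma)^2.\tag{2.1}$$
This condition is equivalent to $(\mathrm T_2)$. Indeed, $\gamma=\Phi^{-1}(s)$ and $t=\phi^{-1}(\theta\gamma)$ satisfy $s=\gamma t+Lt^2/2$. Distinguishing whether $t\ge\sqrt{s/L}$ gives
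$$\min\Big\{\theta^{-1}\phi\big(\sqrt{s/L}\big),\ \tfrac12\sqrt{Ls}\Big\}\le\Phi^{-1}(s)\le\theta^{-1}\phi\big(\sqrt{2s/L}\big),$$
and a change of variables proves the equivalence. We do not study the case $L=0$, for which [17] has a different test.

### 2.2 Gauge Functions and Hölder Classes

A gauge *has an order* if $\log\phi(t)/\log t$ has a limit in $[0,\infty]$. Examples are the gauges that equal $t^q(\log(1/t))^b$ or $e^{-1/t}$ near zero. A gauge is *flat* if $\phi(t)=O(t^N)$ for every $N$.

The next two lemmas are proved in Appendix A. The first lets us handle arbitrary gauges.

**Lemma 2.2.** *Let $\phi$ be a gauge and $m\ge2$.*

(a) *There is a continuous increasing function $\tilde\phi$ on $[0,\infty)$, of class $C^\infty$ on $(0,\infty)$, such that*
$$\phi(2t)\le\tilde\phi(t)\le\phi(3t),\qquad|\tilde\phi^{(i)}(t)|\le C_it^{-i}\phi(3t)\quad(t>0,\ i\ge1).$$

(b) *The function $\ell(v)=\min\{1,e^{-mv}/\phi(3e^{-v})\}$ satisfies*
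$$\ell(v')\ge e^{-m(v'-v)}\ell(v)\qquad(v'\ge v\ge0).\tag{2.2}$$
*It is integrable on $[0,\infty)$ if and only if $(\mathrm T_m)$ holds. In that case $\int_v^\infty\ell=3^{-m}J_m(3e^{-v})$ for all large $v$.*

**Lemma 2.3.** *Let $m\ge2$, and let $g$ be $C^\infty$ on a punctured ball around $0$, with $g(0)=0$. If $\|D^ig(z)\|\le C\|z\|^{m-i}$ for $0\le i\le\lceil m\rceil$, then $g\in\mathcal H^m$.*

## 3 Taylor Estimates, Folds and Spirals

The first two lemmas of this section lead to our sufficient conditions. The others supply the parts of our counterexamples.

**Assumption 2.** The function $f$ is of class $\mathcal H^m$ near $\bar x$. Either $2\le m\le3$, or $3<m\le4$ and $\bar x$ is a local minimizer of $f$.

The argument in [17] rests on the following inequality with $m=2$.

**Lemma 3.1.** *Under Assumptions 1 and 2, all $x$ near $\bar x$ satisfy*
$$f(x)\le d\,\|\nabla f(x)\|+Cd^m,\qquad d=\operatorname{dist}(x,S).$$

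*Proof.* Let $p$ be a point of the closure of $S$ nearest to $x$, and put $h=x-p$. Since $\|p-\bar x\|\le2\|x-\bar x\|$, continuity gives $f(p)=0$ and $\nabla f(p)=0$. If $m=2$, then $f(x)=O(d^2)$.

If $2<m\le3$, put $A=\frac12D^2f(p)[h,h]$. Then $f(x)=A+O(d^m)$ and $\langle\nabla f(x),h\rangle=2A+O(d^m)$, which proves the claim.

If $3<m\le4$, put also $B=\frac16D^3f(p)[h,h,h]$. Up to errors $O(d^m)$,
$$f(x)=A+B,\qquad\langle\nabla f(x),h\rangle=2A+3B,\qquad f(x+h)=4A+8B.$$
Hence
$$f(x)=\langle\nabla f(x),h\rangle-\tfrac14f(x+h)+O(d^m).$$
Since $\bar x$ is a local minimizer, $f(x+h)\ge0$, and the claim follows. ∎

The next lemma limits the gauge of a map that vanishes to high order at a single point.

**Lemma 3.2.** *Let $1\le\kappa<\infty$, and let $G$ be a map of class $\mathcal H^\kappa$ near $0\in\mathbb R^n$, with zero set $Z$. Suppose that, near $0$,*
$$\|G(x)\|\le C\|x\|^\kappa\qquad\text{and}\qquad\phi(\operatorname{dist}(x,Z))\le\theta\|G(x)\|.$$
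*Then $G\equiv0$ near $0$, or $\phi(t)=O(t^\kappa)$.*

*Proof.* Suppose that $G$ vanishes identically on no neighborhood of $0$. For small $t>0$, let $x_t$ be a point of least norm with $\operatorname{dist}(x_t,Z)\ge t$. Then $x_t\to0$ as $t\downarrow0$, and every point of norm at most $\|x_t\|$ is within distance $t$ of $Z$. It suffices to prove that $\|G(x_t)\|=O(t^\kappa)$.

By equivalence of norms and scaling, there is $C_0\ge1$ such that
$$\sup_{2B}\|DQ\|\le\frac{C_0}R\sup_B\|Q\|$$
for every polynomial map $Q$ of degree less than $\kappa$ and every closed ball $B$ of radius $R$. Here $2B$ is the concentric ball of radius $2R$. Set $R=2C_0t$. If $\|x_t\|\le R$, the first hypothesis gives the desired estimate.

Otherwise, choose a closed ball $B$ of radius $R$ that contains $x_t$ and lies in $\{\|x\|\le\|x_t\|\}$. Let $Q$ be the Taylor polynomial of $G$ at $x_t$ of degree $\lceil\kappa\rceil-1$, so that $\|G-Q\|\le Ct^\kappa$ on $2B$. Each point of $B$ is within distance $t$ of a point of $Z\cap2B$, at which $\|Q\|\le Ct^\kappa$. Therefore
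$$\sup_B\|Q\|\le Ct^\kappa+t\sup_{2B}\|DQ\|\le Ct^\kappa+\tfrac12\sup_B\|Q\|.$$
It follows that $\|G(x_t)\|=\|Q(x_t)\|\le2Ct^\kappa$. ∎

Lemma 3.1 stops at orders three and four because of the polynomials
$$P_3(y,a)=3ay^2-2y^3,\qquad P_4(y,a)=3y^4-8ay^3+6a^2y^2.$$
Both vanish to second order on $y=0$, and $P_4=6y^2(a-\frac23y)^2+\frac13y^4$ is nonnegative. Their derivatives are
$$\partial_yP_3=6y(a-y),\quad\partial_aP_3=3y^2,\quad\partial_yP_4=12y(y-a)^2,\quad\partial_aP_4=4y^2(3a-2y).$$
On the line $y=a$, which we call the *fold*, we have
$$P_m=a^m,\qquad\partial_yP_m=0,\qquad\partial_aP_m=ma^{m-1}.\tag{3.1}$$

**Lemma 3.3.** *Let $m\in\{3,4\}$. At each $(y,a)\in\mathbb R^2$, at least one of the following holds:*

(i) $|\partial_yP_m|\ge\frac34|y|^{m-1}$;

(ii) $\frac34|y|<|a|<\frac54|y|$ *and* $|\partial_aP_m|\ge|y|^{m-1}$.

*Proof.* If $|y-a|\ge|y|/4$, then (i) holds. Otherwise $3/4<a/y<5/4$, so $|3a-2y|>|y|/4$ and (ii) holds. ∎

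We will let $a$ vary slowly along an infinitely long spiral. This part of the construction is a variant of the classical "Mexican hat" [1], [14, p. 14]. Let $D=\{x\in\mathbb R^2:\|x\|<2\}$. On the annulus $1<r<2$, define
$$\rho=\frac1{r-1},\qquad\omega=\rho-\beta,\qquad u=\rho-\sin\omega,$$
where $\omega$ is understood modulo $2\pi$. Then $0<u\le2\rho$, $|u-\rho|\le1$, and
$$\partial_ru=-\rho^2(1-\cos\omega),\qquad\partial_\beta u=\cos\omega.\tag{3.2}$$
Define also the spiral $\xi(v)=(1+1/v)(\cos v,\sin v)$ for $v>1$.

**Lemma 3.4.** *Let $T:(0,\infty)\to(0,\infty)$ be $C^\infty$. Suppose that $T$ and all its derivatives decay faster than every power at infinity. Set $a=T\circ u$ on the annulus and $a=0$ on the closed unit disc. Then $a\in C^\infty(D)$, $\|\nabla a\|\ge|T'(u)|/3$ on the annulus, and*
$$a(\xi(v))=T(v),\qquad\|\nabla a(\xi(v))\|\le|T'(v)|.$$

*Proof.* The derivatives of $u$ of order $i\ge1$ are $O(\rho^{2i})$. By the chain rule, $a$ and all its derivatives tend to zero faster than every power of $r-1$ as $r\downarrow1$. Hence $a\in C^\infty(D)$. By (3.2),
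$$\|\nabla u\|^2=\rho^4(1-\cos\omega)^2+r^{-2}\cos^2\omega\ge\tfrac14\big((1-\cos\omega)^2+\cos^2\omega\big)\ge\tfrac18.$$
At $\xi(v)$ we have $\omega=0$, $u=v$ and $\|\nabla u\|=1/r\le1$. ∎

**Lemma 3.5.** *Let $\bar x=(1,0,0)$ and $\Gamma(v)=(\xi(v),y(v))$, where $y$ is continuous and $y(v)\to0$. Let $f$ be $C^1$ on $D\times\mathbb R$, and suppose that $s(v)=f(\Gamma(v))$ is positive, $C^1$, and decreases to $0$. If $f$ has the KL property at $\bar x$ with desingularizer $\psi$, then there are $\delta>0$ and $\eta\in(0,2\pi)$ such that, for all large $v$,*
$$\psi(s(v))\ge\delta\sum_{j\in\mathbb N,\ 2\pi j\ge v}\ \int_{2\pi j}^{2\pi j+\eta}\frac{|s'(w)|}{\|\nabla f(\Gamma(w))\|}\,dw.$$
*In particular, the KL property fails at $\bar x$ if $\|\nabla f(\Gamma(v))\|\le|s'(v)|$ for all large $v$. The same statements hold on $D$, with $\Gamma=\xi$ and $\bar x=(1,0)$.*

*Proof.* For small $\eta$ and large $j$, the KL inequality applies at $\Gamma(w)$ for every $w\in[2\pi j,2\pi j+\eta]$. Insert it into the identity $\psi(s(v))=\int_v^\infty\psi'(s(w))|s'(w)|\,dw$. ∎

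## 4 GEB Implies KL for Smoother Functions

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold.*

(a) *If $(\mathrm T_m)$ holds, then for some $c>0$, $f$ has the KL property at $\bar x$ with the concave desingularizer*
$$\psi(s)=J_m(cs^{1/m})+s^{1/m}.\tag{4.1}$$
*The second term can be omitted if $\phi(t)=O(t^{m-1})$.*

(b) *If $\phi(t)$ is not $O(t^{m-1})$, then $f$ has KL exponent $1/2$ at $\bar x$.*

*Proof.* **(a).** Let $c=(2C)^{-1/m}$, with $C$ from Lemma 3.1. Consider $x$ near $\bar x$ with $s=f(x)>0$, and let $d=\operatorname{dist}(x,S)$. If $d\ge cs^{1/m}$, the GEB gives
$$\|\nabla f(x)\|\ge\phi(cs^{1/m})/\theta.$$
Otherwise $Cd^m<s/2$, and Lemma 3.1 gives
$$\|\nabla f(x)\|\ge s^{1-1/m}/(2c).$$
The derivative of (4.1) is
$$\psi'(s)=\frac{c^m}{m\,\phi(cs^{1/m})}+\frac1{m\,s^{1-1/m}},$$
so the KL inequality holds in both cases. This derivative is decreasing. If $\phi(t)=O(t^{m-1})$, its second term is at most a constant times its first.

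**(b).** Let $\bar x=0$. If $m=2$, Lemma 3.2 with $G=\nabla f$ and $\kappa=1$ shows that $f\equiv0$ near $0$, and there is nothing to prove.

For $m>2$, we use the standard Lyapunov–Schmidt reduction. Write $x=(w,z)$, with $w\in\ker\nabla^2f(0)$ and $z$ in the orthogonal complement. By the implicit function theorem, the solutions of $\nabla_zf=0$ near $0$ form a graph $z=\zeta(w)$. The map $\zeta$ is of class $\mathcal H^{m-1}$, as one sees from $D\zeta=-(\nabla^2_{zz}f)^{-1}\nabla^2_{zw}f$. Set
$$g(w)=f(w,\zeta(w)),\qquad G(w)=\nabla g(w)=\nabla_wf(w,\zeta(w)).$$
Then $G\in\mathcal H^{m-1}$, $G(0)=0$ and $DG(0)=0$. If $m>3$, then $g$ is $C^3$ and has a local minimum with zero Hessian at $0$, so $D^2G(0)=0$ as well. In all cases, $\|G(w)\|\le C\|w\|^{m-1}$.

Every point of $S$ near $0$ has the form $(w',\zeta(w'))$ with $G(w')=0$. Thus, for small $w$,
$$\phi\big(\operatorname{dist}(w,G^{-1}(0))\big)\le\phi\big(\operatorname{dist}((w,\zeta(w)),S)\big)\le\theta\|G(w)\|.$$
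Lemma 3.2 gives $G\equiv0$, and hence $g\equiv0$, near $0$. Taylor expansion in $z$ and the invertibility of $\nabla^2_{zz}f(0)$ now yield
$$|f(w,z)|\le C\|z-\zeta(w)\|^2,\qquad\|\nabla_zf(w,z)\|\ge c\|z-\zeta(w)\|.$$
These two inequalities give the KL exponent $1/2$. ∎

For $\phi(t)=t^q$, the theorem gives the exponent $1/2$ when $q<m-1$, and the exponent $q/m$ when $m-1\le q<m$. For example, a cubic error bound at a local minimizer of a $C^{3,1}$ function gives the exponent $3/4$, with no assumption on the shape of $S$.

## 5 Necessity of the Integral Tests

In the next two theorems, the variables are $(x,y)\in D\times\mathbb R$, and
$$\bar x=(1,0,0),\qquad S=D\times\{0\}.$$
The distance from $(x,y)$ to $S$ is $|y|$. Both constructions place a fold at height $y=a(x)$. On the fold, $f$ then behaves like the flat function $a^m$. The distance to $S$ there equals $a$, so it too is flat, and this makes a nonflat gauge possible.

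### 5.1 Main Result: Finite Smoothness

**Theorem 5.1.** *Let $\phi$ be any gauge and $2\le m\le4$. There is a nonnegative, locally weakly convex $C^1$ function $f$ on $D\times\mathbb R$ such that*
$$\operatorname{crit}f=f^{-1}(0)=S,\qquad\|\nabla f(x,y)\|\ge\phi(|y|),$$
*and the following hold.*

(a) *If $(\mathrm T_m)$ fails, then $f$ does not have the KL property at $\bar x$.*

(b) *If $\phi(t)=O(t^{m-1})$, then $f\in\mathcal H^m$. In this case, for every desingularizer $\psi$ of $f$ at $\bar x$, there is $c>0$ such that*
$$\psi(s)\ge c\,J_m(cs^{1/m})\quad\text{for all small }s>0.$$

*Proof.* Choose $W:\mathbb R\to[0,\infty)$ that is $C^\infty$ and nondecreasing on $(0,\infty)$, with
$$W(\tau)=|\tau|^m\ \text{ for }\tau\notin(1/2,2),\qquad W(1)=1,\qquad W'(1)=0.$$
Put $F(y,a)=a^mW(y/a)$ for $a>0$, and $F(y,a)=|y|^m$ for $a\le0$. The difference $F(y,a)-|y|^m$ is supported in the cone $a/2\le y\le2a$. It is $C^\infty$ away from the origin and positively homogeneous of degree $m$. Applying Lemma 2.3 to this difference and to $|y|^m$ gives $F\in\mathcal H^m$.

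Let $a(x)$ be given by Lemma 3.4 with $T(v)=e^{-v}$, and define
$$f(x,y)=F(y,a(x))+H(y),\qquad H(y)=\int_0^{|y|}\tilde\phi(\tau)\,d\tau.$$
The first term is in $\mathcal H^m\subseteq C^{1,1}$, and the second is convex and $C^1$. Hence $f$ is $C^1$ and locally weakly convex. It is nonnegative and vanishes exactly on $S$. Since $y\,\partial_yF\ge0$,
$$|\partial_yf(x,y)|\ge\tilde\phi(|y|)\ge\phi(|y|).$$
This proves the error bound and identifies the critical set.

Now suppose that $f$ has the KL property at $\bar x$ with desingularizer $\psi$. Write $t=e^{-v}$, and consider $\Gamma(v)=(\xi(v),t)$. We have $F(t,t)=t^m$, $\partial_yF(t,t)=0$ and $\partial_aF(t,t)=mt^{m-1}$. Therefore Lemmas 2.2(a) and 3.4 give
$$s(v)=t^m+H(t),\qquad|s'(v)|\ge mt^m,\qquad\|\nabla f(\Gamma(v))\|\le mt^m+\phi(3t).$$
Thus $|s'(v)|/\|\nabla f(\Gamma(v))\|\ge\ell(v)/2$. By (2.2),
$$\int_{2\pi j}^{2\pi j+\eta}\ell\ \ge\ \frac{\eta e^{-4\pi m}}{2\pi}\int_{2\pi(j-1)}^{2\pi j}\ell.$$
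Lemma 3.5 then yields
$$\psi(s(v))\ge c\int_v^\infty\ell\qquad\text{for all large }v.\tag{5.1}$$
In particular, $\ell$ is integrable, so $(\mathrm T_m)$ holds by Lemma 2.2(b). This proves (a).

If $\phi(t)=O(t^{m-1})$, then $H^{(i)}(y)=O(|y|^{m-i})$ for every $i\ge0$, by Lemma 2.2(a). Hence $f\in\mathcal H^m$ by Lemma 2.3. Moreover $s(v)\le Ct^m$, so (5.1) and Lemma 2.2(b) give
$$\psi(s(v))\ge cJ_m(3t)\ge cJ_m\big(c\,s(v)^{1/m}\big).$$
Since $s(v)$ takes all small positive values, (b) follows. ∎

Part (b) matches Theorem 4.1(a) up to constants. In particular, the exponent $q/m$ is optimal in $\mathcal H^m$ for every $q\in[m-1,m)$. For $m=2$, this shows that the exponent $q/2$ of [17] cannot be lowered, even for $C^{1,1}$ functions whose minimizers form a piece of a plane.

### 5.2 Main Result: Infinite Smoothness

The term $H$ above has limited smoothness. To remove it, we make the speed of $a$ along the spiral reproduce the gauge.

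**Theorem 5.2.** *Let $m\in\{3,4\}$. Suppose that $(\mathrm T_m)$ fails and that $\phi(t)=O(t^{m-\epsilon})$ for every $\epsilon>0$. Then there is $a\in C^\infty(D)$ such that $f(x,y)=P_m(y,a(x))$ has the following properties.*

(a) *$f$ and $\nabla f$ vanish on $S$, and $\|\nabla f(x,y)\|\ge c\,\phi(|y|)$ on $D\times[-1,1]$.*

(b) *$f$ does not have the KL property at $\bar x$.*

(c) *If $m=4$, then $f\ge y^4/3$. In this case there is a nonempty open set of initial points from which the trajectories of $-\nabla f$ are bounded and accumulate at every point of the circle $\{\|x\|=1,\ y=0\}$.*

*Proof.* Define $g(t)=t+t^{1-m}\tilde\phi(t)$ for $t>0$. By Lemma 2.2,
$$\int_0^1\frac{dt}{g(t)}=\int_0^\infty\frac{dv}{1+e^{mv}\tilde\phi(e^{-v})}\ge\frac12\int_0^\infty\ell=\infty.$$
Hence the solution of
$$T'=-g(T),\qquad T(0)=1,$$
exists and is positive on $[0,\infty)$. Since $g(t)\ge t$, it satisfies $T(v)\le e^{-v}$.

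We next estimate its derivatives. Let $\mathcal A$ be the class of smooth functions $h$ on $(0,1]$ with $h^{(i)}(t)=O(t^{1-\epsilon-i})$ for all $i\ge0$ and $\epsilon>0$. Lemma 2.2(a) and the hypothesis on $\phi$ give $g\in\mathcal A$. By the Leibniz rule, $h\in\mathcal A$ implies $gh'\in\mathcal A$. Now $T^{(i)}=g_i(T)$, where $g_1=-g$ and $g_{i+1}=-gg_i'$. Thus every $g_i$ belongs to $\mathcal A$, and
$$|T^{(i)}(v)|\le C_iT(v)^{1/2}\le C_ie^{-v/2}.$$
Lemma 3.4 therefore provides $a\in C^\infty(D)$, with
$$\|\nabla a\|\ge\tfrac13g(a)\ge\tfrac13a^{1-m}\phi(2a)\qquad\text{wherever }a>0.\tag{5.2}$$

**(a).** The statement on $S$ is clear. For $0<|y|\le1$, apply Lemma 3.3 at $(y,a(x))$. In case (i), the bound follows from $\phi(|y|)\le C|y|^{m-1}$. In case (ii), we have $a>0$ and $2a>|y|$, so (5.2) gives
$$\|\nabla_xf\|\ge|y|^{m-1}\|\nabla a\|\ge\tfrac13\big(\tfrac45\big)^{m-1}\phi(2a)\ge\tfrac16\phi(|y|).$$

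**(b).** The curve $\Gamma(v)=(\xi(v),T(v))$ lies on the fold. By (3.1) and Lemma 3.4,
$$s(v)=T(v)^m,\qquad\|\nabla f(\Gamma(v))\|\le mT(v)^{m-1}|T'(v)|=|s'(v)|.$$
Lemma 3.5 shows that the KL property fails.

**(c).** We have already seen that $P_4\ge y^4/3$. Choose $v_0\ge3$ so large that $\|\nabla a\|\le1/4$ wherever $u\ge v_0$, and consider
$$\Omega=\Big\{(x,y):\ 1<r<2,\ \ u>v_0,\ \ \omega\in(-\pi,0),\ \ a(x)<y<\tfrac54a(x)\Big\}.$$
This set is nonempty, open and relatively compact in $D\times(-1,1)$. We claim that it is forward invariant.

At points of its closure with $a>0$, the number $\lambda=\partial_aP_4=4y^2(3a-2y)$ lies in $(0,7a^3]$. The gradient flow there is
$$\dot x=-\lambda\nabla a=\lambda g(a)\nabla u,\qquad\dot y=-12y(y-a)^2.$$
Thus $u$ increases. The derivatives at the two boundary faces in $y$ are
$$\frac d{dt}(y-a)=\lambda\|\nabla a\|^2>0\qquad\text{at }y=a,$$
$$\frac d{dt}\big(y-\tfrac54a\big)=-\tfrac{15}{16}a^3+\tfrac54\lambda\|\nabla a\|^2<0\qquad\text{at }y=\tfrac54a.$$
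By (3.2),
$$\dot\omega=\lambda g(a)\big(\rho^4(1-\cos\omega)-r^{-2}\cos\omega\big),$$
which is negative at $\omega=0$ and positive at $\omega=-\pi$. The remaining boundary points have $a=y=0$. They are equilibria and cannot be reached in finite time. This proves the claim.

A trajectory starting in $\Omega$ is thus bounded and exists for all positive times. Its accumulation points are critical, so $y\to0$ by (a). Consequently $a\to0$ and $\rho\to\infty$. Since $\omega$ stays in $(-\pi,0)$, the continuously chosen polar angle $\beta=\rho-\omega$ tends to infinity, while $r\to1$. Every point of the circle is therefore an accumulation point. ∎

For a suitable constant multiple $\phi$ of $t^4$, the smoothing in Appendix A gives $\tilde\phi(t)=t^4$. Then $T(v)=e^{-2v}$, and we obtain the function (1.1).

We can now state the exact tests. We say that $\phi$ *guarantees KL* in a class of functions if every member that satisfies Assumption 1 with gauge $\phi$ has the KL property at $\bar x$.

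**Corollary 5.3.** *Let $n\ge3$, and let $\phi$ be a gauge.*

(a) *It guarantees KL for functions that are prox-regular at $\bar x$ for $0$ if and only if $(\mathrm T_2)$ holds.*

(b) *For $2\le m\le3$, it guarantees KL in $\mathcal H^m$ if and only if $(\mathrm T_m)$ holds or $\phi(t)$ is not $O(t^{m-1})$. When $\bar x$ is required to be a local minimizer, this equivalence holds for $2\le m\le4$.*

(c) *Suppose that $\phi$ has an order and $2\le k\le\infty$. Then $\phi$ guarantees KL in $\mathcal H^k$ if and only if $(\mathrm T_{\min\{k,3\}})$ holds. It guarantees KL at local minimizers in $\mathcal H^k$ if and only if $(\mathrm T_{\min\{k,4\}})$ holds.*

*Proof.* Sufficiency follows from (2.1) and Theorem 4.1. For necessity, we may take $n=3$, since we can add variables on which $f$ does not depend. Weakly convex functions are prox-regular, so Theorem 5.1 gives (a) and (b).

For (c), let $m$ be the index of the test, and suppose that $(\mathrm T_m)$ fails. Then the order of $\phi$ is at least $m$, so $\phi(t)=O(t^{m-\epsilon})$ for every $\epsilon>0$. Apply Theorem 5.1 if $k=m$, and Theorem 5.2 if $k>m$. ∎

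## 6 Discussion and Application

### 6.1 A Polynomial Example

Polynomials always have a KL exponent, by the Łojasiewicz inequality. Even for them, the exponents $q/3$ and $q/4$ cannot be replaced by $q/(q+1)$.

**Proposition 6.1.** *Let $m\in\{3,4\}$, let $j\ge1$ be an integer, and put $q=m-1/j$. The polynomial $f(x,y)=P_m(y,x^j)$ on $\mathbb R^2$ satisfies Assumption 1 at the origin with $S=\{y=0\}$ and $\phi(t)=t^q$. Its least KL exponent there is $q/m$.*

*Proof.* Let $|y|\le1$. In case (i) of Lemma 3.3, $\|\nabla f\|\ge\frac34|y|^q$. In case (ii), $|x|^j>\frac34|y|$, so
$$|\partial_xf|\ge j|y|^{m-1}|x|^{j-1}\ge\tfrac34|y|^q.$$
This proves the error bound. Since $P_4\ge0$, Theorem 4.1 applies for both values of $m$ and gives the exponent $q/m$. On the curve $y=x^j$ with $x>0$, we have $f=x^{mj}$ and $\|\nabla f\|=mjx^{mj-1}$. Hence every KL exponent is at least $1-1/(mj)=q/m$. ∎

For $j\ge2$, we have $q/m>q/(q+1)$. As $j\to\infty$, the exponent tends to $1$. Thus, even among nonnegative polynomials in two variables, quartic growth and a quartic error bound together guarantee no fixed KL exponent below $1$.

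### 6.2 The Planar Case

The threshold disappears in dimension two. Our proof uses the talweg method of [4, 6], which follows the points of least gradient on the level sets. We introduce a weight so that these points lie in the zero set of a nonflat function. Such sets are known to have finite length (see [3]), and we include the short argument.

We use the area formula [7, §3.2] in the following form. If $\Lambda$ is a Borel subset of a countable union of $C^1$ curves with unit tangent $\tau$, $p$ is a $C^1$ function, and $b\ge0$ is Borel, then
$$\int_{\mathbb R}\ \sum_{x\in\Lambda,\ p(x)=s}b(x)\,ds=\int_\Lambda b\,|\langle\nabla p,\tau\rangle|\,d\mathrm{len},\tag{6.1}$$
where $\mathrm{len}$ is one-dimensional Hausdorff measure.

**Theorem 6.2.** *A gauge guarantees KL for $C^\infty$ functions of two variables if and only if it is not flat.*

*Proof.* **Case 1: $\phi$ is flat.** By Lemma 2.2(a), the function $T(v)=\int_v^\infty\tilde\phi(1/w)\,dw$ satisfies the hypotheses of Lemma 3.4. Let $f$ be the resulting function $a$, and let $S$ be the closed unit disc. Since $u\le2\rho$, on the annulus we have
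$$\|\nabla f\|\ge\tfrac13\phi(2/u)\ge\tfrac13\phi(r-1).$$
Thus Assumption 1 holds at $(1,0)$. The KL property fails there by Lemmas 3.4 and 3.5.

**Case 2: $\phi$ is not flat.** Let $f\in C^\infty$ satisfy Assumption 1 at $\bar x=0$. Call a function flat if its Taylor series at $0$ vanishes. If $f$ is flat, Lemma 3.2 with $G=\nabla f$ and large $\kappa$ gives $f\equiv0$ near $0$. We may therefore assume that $f$ is not flat. Then neither is $h=\|\nabla f\|^2$.

For $w\in\{0,e_1,e_2\}$, put $h_w(x)=e^{\langle w,x\rangle}h(x)$ and
$$K_w=\det(\nabla f,\nabla h_w)=e^{\langle w,x\rangle}\big(K_0+h\det(\nabla f,w)\big).$$
If all three functions $K_w$ were flat, then $h\,\partial_1f$ and $h\,\partial_2f$ would be flat. This is impossible, because formal power series form an integral domain. Fix $w$ such that $K_w$ is not flat.

Let $N\ge1$ be the degree of the lowest nonzero homogeneous Taylor term of $K_w$. Choose orthonormal vectors $v_1,v_2$ at which this term is nonzero. Then choose a closed disc $B$ around $0$ on which neither $\partial_{v_1}^NK_w$ nor $\partial_{v_2}^NK_w$ vanishes. By Assumption 1, we may also assume that $B\cap\{f>0\}$ contains no critical point.

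Let $Z=B\cap\{K_w=0\}$. At each point of $Z$, some derivative $\partial_{v_1}^iK_w$ with $0\le i<N$ vanishes while $\partial_{v_1}^{i+1}K_w$ does not. Hence $Z$ lies in a countable union of smooth curves. By Rolle's theorem, each line parallel to $v_1$ or $v_2$ meets $Z$ in at most $N$ points. Applying (6.1) to the two functions $\langle v_i,\cdot\rangle$ gives
$$\mathrm{len}(Z)\le\int_Z\big(|\langle v_1,\tau\rangle|+|\langle v_2,\tau\rangle|\big)\,d\mathrm{len}\le2N\operatorname{diam}B.$$
Thus $\Lambda=Z\cup\partial B$ has finite length.

If $f\le0$ on $B$, the KL property is vacuous. Otherwise, let $s_0=\max_Bf$ and define
$$\sigma(s)=\min\{\|\nabla f(x)\|:x\in B,\ f(x)=s\},\qquad0<s\le s_0.$$
By compactness, $\sigma$ is positive and lower semicontinuous. A minimizer $x_s$ of $h_w$ on $B\cap\{f=s\}$ lies in $\Lambda$, by the Lagrange multiplier rule. It also satisfies $\|\nabla f(x_s)\|\le C\sigma(s)$, because the weight is bounded above and below on $B$. By (6.1),
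$$\int_0^{s_0}\frac{ds}{\sigma(s)}\le C\int_0^{s_0}\sum_{x\in\Lambda,\ f(x)=s}\frac{1}{\|\nabla f(x)\|}\,ds\le C\,\mathrm{len}(\Lambda)<\infty.$$

On each interval $[2^{-j-2}s_0,2^{-j}s_0]$, $j\ge0$, the upper semicontinuous function $1/\sigma$ is a decreasing limit of continuous functions. It therefore has a continuous majorant there whose integral exceeds its own by at most $2^{-j}$. A partition of unity combines these into a continuous integrable majorant on $(0,s_0)$. Its primitive $\psi$ with $\psi(0)=0$ is a desingularizer, and $\psi'\sigma\ge1$. This is the KL property. ∎

### 6.3 Active Manifolds

We return to the nonsmooth setting of [17]. Let $f$ satisfy Assumption 1. Suppose that it is $C^1$-partly smooth at $\bar x$ for $0$ relative to a manifold $\mathcal M$, in the sense of [17, Def. 3.1], which includes prox-regularity. Suppose also that $0$ lies in the relative interior of the Fréchet subdifferential at $\bar x$. Under these hypotheses, two facts are known.

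1. The slope $|\nabla f|(x)$ is bounded away from zero for $x\notin\mathcal M$ with $(x,f(x))$ near $(\bar x,0)$ [17, Remark 3.4 and Lemma 3.5].
2. For some $\theta'>0$ and all $x\in\mathcal M$ near $\bar x$, we have $\phi(\operatorname{dist}(x,S\cap\mathcal M))\le\theta'\|\nabla_{\mathcal M}f(x)\|$. The norm of the Riemannian gradient here equals the slope of $f|_{\mathcal M}$ [17, Lemma 2.5 and Thm. 4.11].

Restriction to $\mathcal M$ sharpens neither the GEB nor the KL property [17]. It can, however, sharpen the implication between them.

**Corollary 6.3.** *In this setting, let $\Xi$ be a local $C^1$ parametrization of $\mathcal M$ with $\Xi(0)=\bar x$. If $f\circ\Xi$ satisfies Assumption 2 at $0$, then both conclusions of Theorem 4.1 hold for $f$ in the ambient space.*

*Proof.* After rescaling the parameter, we may assume that $\|\Xi(w)-\Xi(w')\|\ge\|w-w'\|$ near $0$. Put $g=f\circ\Xi$. Then $\|\nabla g(w)\|$ is comparable to $\|\nabla_{\mathcal M}f(\Xi(w))\|$. By prox-regularity, $0$ is a proximal subgradient of $f$ at all points of $S$ near $\bar x$. Thus $\Xi^{-1}(S)$ consists, near $0$, of critical points of $g$. By the second fact, $g$ satisfies Assumption 1 relative to this set.

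Theorem 4.1 gives the stated concave desingularizers for $g$. We pass to $f$ as in [10, 12]. On $\mathcal M$, we have $|\nabla f|\ge\|\nabla_{\mathcal M}f\|$. Off $\mathcal M$, the first fact applies, and $\psi'$ is bounded away from zero near $0$ by concavity. ∎

The tests remain sharp for nonsmooth functions. If $f$ is one of the examples in Section 5, then $f(x,y)+|z|$ is partly smooth and nondegenerate relative to $\{z=0\}$. Its slope is $\|\nabla f\|$ on that manifold and at least $1$ elsewhere. It therefore satisfies the GEB with the same gauge, and each of its desingularizers is also one for $f$.

## 7 Conclusion

In dimension at least three, the integral test of Wu, Lee and Xie is necessary as well as sufficient for prox-regular functions. Smoothness raises the threshold for power gauges from $2$ to $3$, or to $4$ at local minimizers, and no further. For $C^\infty$ functions in the plane there is no threshold.

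We have not determined the exact test in $C^\infty$, for $n\ge3$, for all gauges that have no order. Nor have we determined the best KL exponent for $C^\infty$ functions when $q$ lies strictly between two of the values in Proposition 6.1. The planar threshold under finite smoothness is a further question.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.

[2] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137 (2013), 91–129.

[3] C. Bär. Zero sets of solutions to semilinear elliptic systems of first order. *Invent. Math.* 138 (1999), 183–202.

[4] J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362 (2010), 3319–3363.

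[5] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022), 553–603.

[6] D. D'Acunto, K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87 (2005), 51–61.

[7] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[8] J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.* 74 (1999), 364–375.

[9] C. Josz, W. Ouyang. Computing Kurdyka–Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553 (2026).

[10] A. S. Lewis, T. Tian. Identifiability, the KL property in metric spaces, and subgradient curves. *Found. Comput. Math.* 25 (2025), 905–942.

[11] G. Li, B. S. Mordukhovich, J. Zhu. Generalized metric subregularity with applications to high-order regularized Newton methods. *Math. Oper. Res.* (2026); arXiv:2406.13207.

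[12] G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18 (2018), 1199–1232.

[13] Z.-Q. Luo, P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46 (1993), 157–178.

[14] J. Palis, W. de Melo. *Geometric Theory of Dynamical Systems*. Springer, 1982.

[15] T.-S. Pham. Local minimizers of semi-algebraic functions from the viewpoint of tangencies. *SIAM J. Optim.* 30 (2020), 1777–1794.

[16] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.* 213 (2025), 151–199.

[17] H. Wu, C.-p. Lee, Y. Xie. Transferability of error bounds and the Kurdyka–Łojasiewicz property under $C^1$ partial smoothness. arXiv:2605.02754 (2026).

## Appendix A. Proofs of Results in Section 2

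### A.1 Proof of Lemma 2.2

**(a).** Choose a nonnegative $\chi\in C_c^\infty((2,3))$ with integral one. Set $\tilde\phi(0)=0$ and, for $t>0$,
$$\tilde\phi(t)=\int\chi(\lambda)\phi(\lambda t)\,d\lambda=\int t^{-1}\chi(\tau/t)\phi(\tau)\,d\tau.$$
The first expression gives continuity, monotonicity and the two-sided bound. In the second, the $i$th derivative of the kernel with respect to $t$ is bounded by $C_it^{-1-i}$ and supported in $2t\le\tau\le3t$. This gives smoothness and the derivative bounds.

**(b).** The function $e^{mv}\ell(v)=\min\{e^{mv},1/\phi(3e^{-v})\}$ is nondecreasing, which proves (2.2). The substitution $\tau=3e^{-w}$ gives
$$\int_v^\infty\frac{e^{-mw}}{\phi(3e^{-w})}\,dw=3^{-m}J_m(3e^{-v}).$$
Hence $(\mathrm T_m)$ implies that $\ell$ is integrable. Conversely, if $\ell(v)=1$, then $\ell\ge e^{-m}$ on $[v,v+1]$ by (2.2). Integrability therefore forces $\ell(v)<1$ for all large $v$. For such $v$, the displayed integral equals $\int_v^\infty\ell$, which proves the remaining claims. ∎

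### A.2 Proof of Lemma 2.3

Let $j=\lceil m\rceil-1$. The derivatives of $g$ of order at most $j$ tend to zero at the origin, so $g\in C^j$ and these derivatives vanish there. Take small $z,z'$ with $\|z'\|\le\|z\|$. If $\|z-z'\|\ge\|z\|/2$, then
$$\|D^jg(z)-D^jg(z')\|\le C\|z\|^{m-j}\le C\|z-z'\|^{m-j}.$$
Otherwise, the segment $[z,z']$ stays at distance at least $\|z\|/2$ from the origin. Since $m-j\le1$, the mean value inequality gives
$$\|D^jg(z)-D^jg(z')\|\le C\|z\|^{m-j-1}\|z-z'\|\le C\|z-z'\|^{m-j}.$$
Thus $g\in\mathcal H^m$. ∎
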